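# A Short Proof of a Corrected Selection Consistency Theorem for Network Induced Correlation Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Chen, Kang, Xing, Zhao and Milton (2016) asserts that empirical Bayes thresholding recovers the support of a large correlation matrix from bounded data, with exponentially small error probability. We replace its six supporting lemmas by one least squares comparison and Hoeffding's inequality. The theorem is false as printed, and our counterexamples show that two hypotheses need correction. First, $L_2$ consistency of the density estimators is not enough. We assume instead that the estimated posterior probabilities are uniformly accurate, a property that the original proof also uses. Second, the signal exponent $\tau$ must be at most $1/2$. With these corrections we obtain the whole conclusion, with explicit constants, for every positive threshold and with no limit condition on the proportion of null edges.

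*Keywords*: compound decision, large correlation matrix, least squares, local false discovery rate, selection consistency, thresholding.

## 1 Introduction

Suppose that $p_n$ variables are measured on $n$ independent subjects. Their correlation matrix $\mathbf R$ defines a graph in which the edge between $i$ and $j$ is *connected* if $R_{i,j}\ne0$ and *null* otherwise. We study exact recovery of the array $\boldsymbol\Delta_0$ of edge indicators.

Thresholding sample covariances by their magnitude is well understood (Bickel and Levina, 2008; Rothman et al., 2009). The Network Induced Correlation matrix Estimation (NICE) method of Chen et al. (2016) instead keeps an edge when its estimated posterior odds, in the sense of Efron (2004), exceed a level $T$. Their Theorem 1 concerns bounded data whose weakest nonzero correlation equals $c_0n^{\tau-1/2}$ on Fisher's scale. It states that the selected array $\widehat{\boldsymbol\Delta}(T)$ satisfies

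$$
\mathrm P\{\widehat{\boldsymbol\Delta}(T)=\boldsymbol\Delta_0\}\ \ge\ 1-\frac{C_3}{2}\,p_n(p_n-1)\exp(-C_4n^{2\tau})\qquad(n>N_T), \tag{1}
$$

and hence that this probability tends to one when $\log p_n=o(n^{2\tau})$. Their proof, the only one we know, passes through six lemmas. These include local normal approximations of the densities and of their ratio, a concentration bound for Fisher's transformation, and tail estimates for a Gaussian mixture likelihood ratio.

None of these is needed, because the posterior probability never has to be computed. It is the best least squares predictor of the edge indicators, so it performs at least as well as hard thresholding. The underlying principle is due to Robbins (1951); see Zhang (2003) for a survey and Sun and Cai (2007) for its use in multiple testing. The closest formulation is that of Xiang et al. (2025, Theorem 2.3). They show that thresholding the local false discovery rate formed from averaged densities minimizes weighted classification risk among rules that apply one function to every statistic. Bounding the probability of wrong recovery by a total expected loss is also standard (Butucea et al., 2018). We apply these ideas to (1) and prove what we use directly.

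This paper has three results, all under the data and signal conditions of Section 3.1.

i) We give a short proof of (1) for $0<\tau\le1/2$ and uniformly accurate estimated posterior probabilities. This accuracy follows from the inequalities with which Chen et al. begin the proof of their Lemma 3.6.

ii) When also $\log p_n=o(n^{2\tau})$, uniform accuracy in probability is necessary and sufficient for selection consistency at every $T>0$.

iii) The printed theorem, which assumes only $L_2$ consistency of the estimators, is false. It also fails, even with the true densities, if the restriction $\tau\le1/2$ is dropped.

Thus we prove the full conclusion of the original theorem, but under corrected hypotheses rather than the printed ones.

Section 2 recalls the thresholding rule, Section 3 states the results, and Section 4 gives the counterexamples. Section 5 concludes, and the proofs are in the Appendix.

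## 2 Methods

Let $X_{i,k}$ be the value of variable $i$ on subject $k$. As in Section 3 of Chen et al., put

$$
\widehat R_{i,j}=\frac1n\sum_{k=1}^nX_{i,k}X_{j,k},\qquad z_{i,j}=\mathrm{Fis}(\widehat R_{i,j}),\qquad \delta^0_{i,j}=I[R_{i,j}\ne0],
$$

where $\mathrm{Fis}=\tanh^{-1}$. Since $\widehat R_{i,j}$ can leave $(-1,1)$, we set $z_{i,j}=\pm\infty$ when $\pm\widehat R_{i,j}\ge1$. Let $f_{i,j}$ be the density of $z_{i,j}$ with respect to a common $\sigma$-finite measure $\nu$ on $[-\infty,\infty]$. Any dominating measure will do, so both continuous and discrete data are covered.

Among the $m=p_n(p_n-1)/2$ edges, suppose that $q_n$ are connected, with $0<q_n<m$. Let $\pi_1=q_n/m$ and $\pi_0=1-\pi_1$. Let $f_1$ and $f_0$ be the averages of $f_{i,j}$ over the connected and the null edges. The posterior probability of a connection is

$$
w(z)=\frac{\pi_1f_1(z)}{\pi_0f_0(z)+\pi_1f_1(z)}=\frac{\sum_{i<j}\delta^0_{i,j}f_{i,j}(z)}{\sum_{i<j}f_{i,j}(z)}, \tag{2}
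$$

with $0/0=0$. (Chen et al. print $2m$ in place of $m$ when defining the proportions. The remark in Appendix A.1 covers that reading too.)

Let $\widehat f_0,\widehat f_1\ge0$ and $\widehat\pi_0=1-\widehat\pi_1\in[0,1]$ be estimators, which may depend on the data in any way. Define $\widehat w$ by substituting them into the first ratio in (2). The selection rule is

$$
\widehat\delta_{i,j}(T)=I\big[\widehat\pi_1\widehat f_1(z_{i,j})>T\,\widehat\pi_0\widehat f_0(z_{i,j})\big]=I\Big[\widehat w(z_{i,j})>\frac{T}{1+T}\Big].
$$

We write $\widehat{\boldsymbol\Delta}(T)=\{\widehat\delta_{i,j}(T)\}_{i<j}$ and $\boldsymbol\Delta_0=\{\delta^0_{i,j}\}_{i<j}$. The NICE estimate of $R_{i,j}$ is $\widehat\delta_{i,j}(T)\widehat R_{i,j}$.

## 3 Theoretical Results

The estimators enter our bounds only through

$$
D_n=\max_{i<j}|\widehat w(z_{i,j})-w(z_{i,j})|.
$$

### 3.1 Conditions

**Condition A.** The subjects are independent. For a constant $M$ and all $k$ and $i\ne j$, we have $\mathrm E X_{i,k}=0$, $\mathrm E X_{i,k}^2=1$, $|X_{i,k}|\le M$ almost surely, and $\mathrm E[X_{i,k}X_{j,k}]=R_{i,j}\in(-1,1)$.

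**Condition B.** For constants $c_0>0$ and $0<\tau\le1/2$, every connected edge has $|\mathrm{Fis}(R_{i,j})|\ge c_0n^{\tau-1/2}$.

**Condition C.** $\log p_n=o(n^{2\tau})$.

**Condition D.** For each $\epsilon>0$ there is an $n_0$ such that $D_n\le\epsilon$ almost surely for all $n>n_0$.

Conditions A–C follow from Conditions 3.1–3.3 of Chen et al., apart from the restriction $\tau\le1/2$. The excluded case is the one in which all nonzero correlations tend to $\pm1$. Their Condition 3.4, that $\pi_0$ has a limit in $(1/2,1)$, is not needed here.

Condition D replaces their Condition 3.5, which requires

$$
\int_{\mathbb R}(\widehat f_c-f_c)^2\,dz+|\widehat\pi_0-\pi_0|\to0\quad\text{in probability},\qquad c=0,1. \tag{3}
$$

They use (3) once, in the proof of their Lemma 3.6. There they assert that, for arbitrarily small $\epsilon>0$, all large $n$ and all $i,j$,

$$
\left|\frac{\widehat\pi_1\widehat f_1(z_{i,j})}{\widehat\pi_0\widehat f_0(z_{i,j})}-\frac{\pi_1f_1(z_{i,j})}{\pi_0f_0(z_{i,j})}\right|<\epsilon. \tag{4}
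$$

The map $x\mapsto x/(1+x)$ is 1-Lipschitz on $[0,\infty)$, so (4) implies Condition D. We therefore ask no more of the estimators than the original proof does. Section 4 shows that (3) alone does not suffice.

### 3.2 Tail Probability Bound

One lemma contains all the probability in the proof of (1).

**Lemma 1.** *Assume Condition A, and let $r\in(0,1)$ satisfy $|R_{i,j}|\ge r$ for every connected edge. Then for all $n$ and all $\epsilon>0$,*

$$
\mathrm P\Big[\max_{i<j}|w(z_{i,j})-\delta^0_{i,j}|\ge\epsilon\Big]\le\frac{p_n(p_n-1)}{\epsilon^2}\exp\Big(-\frac{nr^2}{8M^4}\Big).
$$

### 3.3 Selection and Estimation Consistency

**Theorem 1 (Selection Consistency).** *Assume Conditions A and B. For $T>0$ put*

$$
C_4=\frac{\tanh^2c_0}{16M^4},\qquad \epsilon_T=\frac{\min(1,T)}{2(1+T)}.
$$

*(a) For arbitrary estimators, and every $n$ with $\exp(C_4n^{2\tau})\ge2/\epsilon_T^2$,*

$$
\mathrm P\{\widehat{\boldsymbol\Delta}(T)=\boldsymbol\Delta_0\}\ge1-\tfrac12\,p_n(p_n-1)\exp(-C_4n^{2\tau})-\mathrm P[D_n>\epsilon_T].
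$$

*(b) Under Condition D, for every $T>0$ there is an $N_T$ such that (1) holds with $C_3=1$.*

*(c) Under Condition C, $\mathrm P\{\widehat{\boldsymbol\Delta}(T)=\boldsymbol\Delta_0\}\to1$ for every $T>0$ if and only if $D_n\to0$ in probability. In particular, this limit holds under Conditions C and D.*

Parts (b) and (c) give both conclusions of the original theorem, without its restriction $T>\pi_1/\pi_0$. The corresponding version of Theorem 2 of Chen et al. follows by their argument.

**Theorem 2 (Estimation Consistency).** *Assume Conditions A–C and that $D_n\to0$ in probability. Then for every $T>0$,*

$$
\max_{i<j}|\widehat\delta_{i,j}(T)\widehat R_{i,j}-R_{i,j}|\to0\quad\text{in probability}.
$$

## 4 Counterexamples

Both examples use one community and a set of singletons. Fix $\tau>0$, and put $r=\tanh(n^{\tau-1/2})$ and $p_n=4N$, with $N=N(n)\to\infty$. Let the $\xi_{i,k}$ be uniform on the interval with center $\sqrt r$ and half-length $\sqrt{3(1-r)}$. Let the $U_{i,k}$, $i\ge0$, be fair random signs. All these variables are independent. Set

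$$
X_{i,k}=\begin{cases}U_{0,k}\,\xi_{i,k},& 1\le i\le2N,\\ U_{i,k}\,\xi_{i,k},& 2N<i\le4N.\end{cases} \tag{5}
$$

Then $X_{i,k}$ has mean zero and variance one, and $|X_{i,k}|\le\sqrt r+\sqrt{3(1-r)}\le2$. We have $R_{i,j}=r$ for $i<j\le2N$, and all other edges are null. Hence the weakest signal on Fisher's scale is exactly $n^{\tau-1/2}$, and $\pi_0\to3/4$ (or $7/8$ with the printed normalization). So Conditions 3.1, 3.2 and 3.4 of Chen et al. hold. We take $\nu$ to be Lebesgue measure plus unit masses at $\pm\infty$.

**Proposition 1.** *Consider model (5) with $n\ge2$.*

*(a) Let $0<\tau\le1/2$ and $N=n^3$. There are nonrandom probability densities $\widehat f_0,\widehat f_1$ which, with $\widehat\pi_0=\pi_0$, satisfy (3), and for which $\mathrm P\{\widehat{\boldsymbol\Delta}(T)=\boldsymbol\Delta_0\}\le e^{-n}$ for every $T>0$.*

*(b) Let $\tau>1/2$ and $N=2^{n+1}$. With $\widehat f_c=f_c$ and $\widehat\pi_0=\pi_0$, we have $\mathrm P\{\widehat{\boldsymbol\Delta}(T)=\boldsymbol\Delta_0\}\le1/2$ for every $T>0$.*

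In both cases $\log p_n=o(n^{2\tau})$, so all five printed conditions hold while selection consistency fails. Example (a) has $\tau\le1/2$ and example (b) satisfies Condition D. Neither correction is therefore enough without the other.

## 5 Discussion and Conclusion

The original argument locates the decision boundary of the Bayes factor, which requires control of a ratio of densities far in their tails. The least squares comparison avoids this and uses nothing about the shape or smoothness of the densities. Fisher's transformation enters only through its monotonicity, and the dependence between edges is arbitrary.

We have not verified Condition D for any particular fitting algorithm. Theorem 1(c) identifies what an algorithm must achieve to be consistent at all thresholds, and Theorem 1(a) converts any tail bound on $D_n$ into a recovery guarantee. Theorem 3 of Chen et al., which compares expected error counts under a separate condition, is independent of the consistency theory and is not treated here.

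## A Appendix

We use Hoeffding's inequality (Hoeffding, 1963, Theorem 2). If $\bar Y$ is the mean of $n$ independent variables with values in $[-B,B]$, then $\mathrm P[|\bar Y-\mathrm E\bar Y|\ge s]\le2\exp\{-ns^2/(2B^2)\}$ for $s>0$. Under Condition A this gives

$$
\mathrm P[|\widehat R_{i,j}-R_{i,j}|\ge s]\le2\exp\{-ns^2/(2M^4)\}. \tag{6}
$$

### A.1 Proof of Lemma 1

Let $h(z)=I[|z|>\mathrm{Fis}(r/2)]$, so that $h(z_{i,j})=I[|\widehat R_{i,j}|>r/2]$. This indicator equals $\delta^0_{i,j}$ whenever $|\widehat R_{i,j}-R_{i,j}|<r/2$.

By (2), $w(z)$ is the mean of the numbers $\delta^0_{i,j}$ with weights $f_{i,j}(z)$. A weighted mean minimizes the weighted sum of squared deviations, so for every $z$,

$$
\sum_{i<j}\{w(z)-\delta^0_{i,j}\}^2f_{i,j}(z)\le\sum_{i<j}\{h(z)-\delta^0_{i,j}\}^2f_{i,j}(z).
$$

Integrating with respect to $\nu$ and applying (6) with $s=r/2$, we get

$$
\mathrm E\sum_{i<j}\{w(z_{i,j})-\delta^0_{i,j}\}^2\le\sum_{i<j}\mathrm P[h(z_{i,j})\ne\delta^0_{i,j}]\le p_n(p_n-1)\exp\Big(-\frac{nr^2}{8M^4}\Big).
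$$

On the event in the lemma, the sum on the left is at least $\epsilon^2$. Markov's inequality finishes the proof. ∎

*Remark.* Taking $\pi_1=q_n/(2m)$, as printed by Chen et al., multiplies the weight $f_{i,j}$ by $1/2$ on connected edges and by $(m-q_n/2)/(m-q_n)$ on null edges. These multipliers are at least $1/2$ and sum to $m$. The same proof then gives the lemma with an extra factor 2, which changes only how large $n$ must be in Theorem 1.

### A.2 Proof of Theorem 1

Since $\tanh$ is concave on $[0,\infty)$ and $n^{\tau-1/2}\le1$, every connected edge has $|R_{i,j}|\ge n^{\tau-1/2}\tanh c_0$. Write $W_n=\max_{i<j}|w(z_{i,j})-\delta^0_{i,j}|$. Lemma 1 gives

$$
\mathrm P[W_n\ge\epsilon]\le\epsilon^{-2}p_n(p_n-1)\exp(-2C_4n^{2\tau}). \tag{7}
$$

If $W_n<\epsilon_T$ and $D_n\le\epsilon_T$, then $|\widehat w(z_{i,j})-\delta^0_{i,j}|<2\epsilon_T$ for all $i<j$. The cutoff $T/(1+T)$ lies in $[2\epsilon_T,1-2\epsilon_T]$, so every edge is then classified correctly. Together with (7) and $\epsilon_T^{-2}\le\frac12\exp(C_4n^{2\tau})$, this proves (a). Part (b) and the sufficiency in (c) are immediate from (a).

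For the necessity in (c), fix $\epsilon\in(0,1/2)$. Correct selection at both cutoffs $\epsilon$ and $1-\epsilon$ forces $|\widehat w(z_{i,j})-\delta^0_{i,j}|\le\epsilon$ for all $i<j$, and hence $D_n\le\epsilon+W_n$. By (7) and Condition C, $W_n\to0$ in probability. Thus $\mathrm P[D_n>2\epsilon]\to0$. ∎

### A.3 Proof of Theorem 2

By Theorem 1(c), selection is correct with probability tending to one. When it is correct, the error is at most $\max_{i<j}|\widehat R_{i,j}-R_{i,j}|$. By (6), this exceeds $s$ with probability at most $p_n(p_n-1)\exp\{-ns^2/(2M^4)\}$. The bound tends to zero because $\log p_n=o(n)$. ∎

### A.4 Proof of Proposition 1

For every edge, $n\widehat R_{i,j}=\sum_k s_k\xi_{i,k}\xi_{j,k}$. On a connected edge all $s_k$ equal 1. On a null edge the $s_k$ are independent fair signs, independent of the $\xi$'s. So all connected edges have density $f_1$ and all null edges have density $f_0$. Pairing off the $2N$ singletons gives $N$ null edges whose statistics are independent.

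**(a)** We first bound the densities. As $r\le\tanh1$, the density of $\xi_{i,k}$ is at most 1. Put $V=\max(|\xi_{j,1}|,|\xi_{j,2}|)$. Given the signs and all the $\xi_{j,k}$, the statistic $\widehat R_{i,j}$ is a sum of independent terms, one of which has density at most $n/V$. Since $\mathrm P[V\le v]\le4v^2$,

$$
\mathrm E[1/V]\le\int_0^\infty\min(1,4/u^2)\,du=4.
$$

Thus $\widehat R_{i,j}$ has density at most $4n$. Because $\tanh'\le1$, we also have $f_0,f_1\le4n$ on $\mathbb R$.

Let $\eta=n^{-2}$. On a null edge $\mathrm E\widehat R_{i,j}^2=1/n$, so $\int_{\mathbb R}f_0\ge1-1/n>\eta$. Choose an interval $S\subset\mathbb R$ with $\int_Sf_0=\eta$, and put

$$
g=f_0I_S,\qquad \widehat f_0=\frac{f_0-g}{1-\eta},\qquad \widehat f_1=(1-\eta)f_1+g.
$$

Then $\widehat f_0$ and $\widehat f_1$ are probability densities, with

$$
\widehat f_0-f_0=\frac{\eta f_0-g}{1-\eta},\qquad \widehat f_1-f_1=g-\eta f_1.
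$$

Since $\int_{\mathbb R}g^2\le4/n$ and $\int_{\mathbb R}(\eta f_c)^2\le4/n^3$, condition (3) holds.

Wherever $g>0$ we have $\widehat f_0=0<\widehat f_1$, so an edge whose statistic falls there is selected at every $T$. This happens to each of the $N$ independent null edges with probability $\eta$. Correct selection therefore has probability at most $(1-n^{-2})^{n^3}\le e^{-n}$.

**(b)** On a null edge, all $s_k$ equal 1 with probability $2^{-n}$. Hence $f_0\ge2^{-n}f_1$ almost everywhere with respect to $\nu$. Let $H=\{z:\pi_1f_1(z)>T\pi_0f_0(z)\}$ be the selection region.

If $\int_Hf_1\,d\nu\le1/2$, a given connected edge is selected with probability at most $1/2$. Otherwise $\int_Hf_0\,d\nu\ge2^{-n-1}=1/N$, and the $N$ independent null edges all avoid $H$ with probability at most $(1-1/N)^N<1/2$. ∎
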